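# Private generation with denoising diffusion models: frozen score noise and a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising diffusion probabilistic models (DDPMs) tolerate centered noise in the score when that noise is redrawn at every step. The error of a trained model is different: it is drawn once and then reused along the whole trajectory. We study this situation for an ensemble of models trained on disjoint data. Let $V$ bound the time-integrated squared norm of a model, and let $v$ bound the time-integrated operator norm of its covariance. Learning the target in total variation can require of order $V$ models. We prove that $\widetilde O((\sqrt V+v)/\varepsilon)$ models suffice to generate an $(\varepsilon,\delta)$-differentially private sample whose law is within $\alpha$ of the law produced by an infinite ensemble. The dependence on $\alpha$, $\delta$ and the number of steps is polylogarithmic, and nothing is assumed about the target. We also prove a lower bound of order $\sqrt V/\varepsilon+v$. As an application, a class of $D$-dimensional Markov random fields satisfying a log-Sobolev inequality can be sampled privately from $\widetilde\Theta(\sqrt D/\varepsilon)$ observations.

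## 1 Introduction

A generative model should produce a sample from a target $P^*$ on $\mathbb R^D$ without revealing the examples on which it was trained. The usual route is to learn $P^*$ privately and then to sample from the estimate. This requires at least as much data as learning does, which is of order $D$ observations even for a Gaussian with unknown mean.

Arsenyan, Vardanyan and Dalalyan [AVD25] showed that DDPMs are much less sensitive to the variance of a score estimator than to its bias, and they named privacy as one possible source of such variance. This suggests that a sampler could be accurate and private while its score is still far too noisy for $P^*$ to have been learned. Their analysis, however, needs fresh noise at each step. The fluctuation caused by the training sample is *frozen*. The trajectory adapts to it, and their bounds count it as bias.

We ask whether frozen fluctuations can be made harmless, and how much data this takes if the output must also be private. Suppose that $N$ score estimators, called *teachers*, are trained on disjoint parts of the data, and that their errors have constant variance in every direction. Their average has squared error of order $D/N$, so the standard total variation bounds need $N\gg D$. We show that the right threshold is $\sqrt D$.

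**Contributions.**

- We construct a sampler that reweights the teachers along the trajectory. With $\widetilde O((\sqrt V+v)/\varepsilon)$ teachers, it is differentially private for all inputs and reproduces the law of the infinite ensemble to high accuracy (Theorem 1). For DDPMs, only the bias of the teachers remains in the error, measured in $\mathbb L_2$ under the forward process (Corollary 1).
- We prove that every algorithm needs of order $\sqrt V/\varepsilon+v$ teachers (Theorem 2).
- We determine, up to logarithms, the sample complexity of private sampling for a class of Markov random fields (Theorem 3).

**Related work.** Private sampling was introduced in [RSSS21]. It is known to be polynomially cheaper in the dimension than learning for product distributions with bounded bias [RSSS21] and for Gaussians [GHKM23, IKM25]. Those algorithms use independence of the coordinates or closure under linear combinations. We know of no such result for a class of dependent non-Gaussian distributions, nor for general score estimators. Section 5 gives further comparisons and the origin of the tools.

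**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\gamma^D$ for the standard Gaussian law. The letters $C,c$ denote positive universal constants, and $(n)_a=n(n-1)\cdots(n-a+1)$. For a polynomial or formal power series $\Psi$ in $\lambda\in\mathbb R^k$, we write $\Psi_q$ for its homogeneous part of degree $q$, identified with its symmetric coefficient tensor. The Frobenius norm of this tensor is $|\Psi_q|_F$. For $q\ge2$, $\|\Psi_q\|$ is the largest operator norm of a *flattening*, that is, of a matrix obtained by splitting the $q$ indices into two nonempty groups.

## 2 Problem statement and conditions

### 2.1 The setting of frozen score estimators

Let $Z_0$ be a random variable with a known law. A *predictor* is a sequence $f=(f_0,\dots,f_{K-1})$, where $f_j$ is a measurable $\mathbb R^D$-valued function of $(Z_0,y(1),\dots,y(j))$. Put $f(t)=f_{\lfloor t\rfloor}$. Let $P^f$ be the law of the path $(Z_0,y)$ defined by
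$$
\mathrm dy(t)=f(t)\,\mathrm dt+\mathrm dB_t,\qquad y(0)=0,\quad 0\le t\le K,
$$
where $B$ is a standard Brownian motion. Thus $y(j+1)-y(j)$ is $f_j$ plus a standard Gaussian vector.

**Example 1 (DDPM).** Let $(\mathsf X_t)$ be the Ornstein–Uhlenbeck process started from $P^*$. Its marginal $P_t^*$ is the law of $e^{-t}\mathsf X_0+\beta_t\xi$, where $\beta_t^2=1-e^{-2t}$ and $\xi\sim\gamma^D$ is independent of $\mathsf X_0$. Let $s(t,\cdot)$ be the score of $P^*_t$. Given a grid $0=t_0<\dots<t_K\le T$ with steps $h_j$, the sampler of [AVD25] is
$$
Z_{j+1}=(1+h_j)Z_j+2h_j\,\widehat s(T-t_j,Z_j)+\sqrt{2h_j}\,\xi_{j+1},\qquad Z_0\sim\gamma^D. \tag{1}
$$
For any known centering function $s_0$, the iterates are a known function of the path with predictor $f_j=\sqrt{2h_j}\,(\widehat s-s_0)(T-t_j,Z_j)$.

**Example 2 (Langevin algorithm).** The recursion $Z_{j+1}=(1-h)Z_j+h\,\widehat g(Z_j)+\sqrt{2h}\,\xi_{j+1}$ corresponds to $f_j=\sqrt{h/2}\,\widehat g(Z_j)$.

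We are given $N$ predictors $f^1,\dots,f^N$, the teachers. Each is a fixed function that may be evaluated any number of times.

### 2.2 Privacy and accuracy

An algorithm is $(\varepsilon,\delta)$-*private* if $\mathbf P_S(O)\le e^\varepsilon\mathbf P_{S'}(O)+\delta$ for every output event $O$ and all input lists $S,S'$ that differ in one entry. If the teachers are trained on disjoint data, privacy with respect to the teachers implies privacy with respect to the data, whatever the training method. An algorithm may return a failure symbol $\bot$.

For accuracy, the teachers are independent copies of a random predictor $f$. Its pointwise mean $\bar f=\mathbf E f$ is the *infinite ensemble*. As in [RSSS21], the law of the output is taken over both the inputs and the algorithm. Conditionally on the teachers, this law may be far from the target.

### 2.3 Conditions on the teachers

**Assumption 1.** There are known $r_j>0$ and $V\ge1$ with $\sum_jr_j^2\le V$ such that every teacher satisfies $|f_j|\le r_j$ everywhere.

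This can always be enforced by clipping, and $\bar f$ is then the mean of a clipped teacher. It is the only condition used for privacy.

**Assumption 2.** Let $v_j=\|\operatorname{Cov}(f_j)\|$, where the covariance is over the teacher and the path is held fixed. Then $P^{\bar f}(\sum_jv_j>v)\le\alpha_0$.

We may assume $v\le V$. The errors of a teacher may be arbitrarily dependent across times and positions. They are controlled only along a path that is independent of that teacher.

In Example 1, suppose that the predicted noise $-\beta_t\widehat s(t,\cdot)$ is clipped at norm $2\sqrt D$ and has covariance at most $I_D$. With $s_0=0$, we can take
$$
V=4DH,\qquad v=H,\qquad H=\sum_j\frac{2h_j}{\beta^2_{T-t_j}}\le 2T+\log\frac1{2(T-t_K)} .
$$

## 3 Ensembles of scores: preliminary considerations

### 3.1 Plain averaging

The simplest sampler uses the predictor $N^{-1}\sum_if^i$. Its own Gaussian increments make it private, and privacy limits how far the trajectory can adapt to any one teacher.

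**Proposition 1.** *Let Assumption 1 hold and $\mu=2\sqrt V/N\le1$. Plain averaging is $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\,\delta)$-private. Under Assumption 2, the law $P^{\sf avg}$ of its path satisfies*
$$
\mathsf d_{\sf TV}(P^{\sf avg},P^{\bar f})\le\frac{\sqrt{2vV}}{N}+\alpha_0 .
$$

When $V\asymp D$ and $v\asymp1$, the error is $\sqrt D/N$ instead of $\sqrt{D/N}$. Accuracy $\alpha$ still costs $\sqrt{vV}/\alpha$ teachers. The main theorem removes both the factor $\sqrt v$ and the factor $1/\alpha$.

### 3.2 Removing the effect of adaptation

Consider a drift $k^{-1}\sum_{i\in S}w_if^i$, where $|S|=k$ and the weights depend on the path and sum to $k$. Let $\rho^S$ be the resulting path density. Suppose that we could arrange
$$
w_i\,\rho^S=\rho^{S\setminus i},\qquad w_i\approx1. \tag{2}
$$
Privacy would follow, because $\rho^{S\setminus i}$ does not depend on teacher $i$. Accuracy would follow for the same reason: averaging $w_i\rho^S(f^i-\bar f)$ over teacher $i$ would give zero.

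To construct such weights, define for $|S|\in\{k-1,k\}$
$$
\Phi^S(\lambda)=\sum_{A\subseteq S}\frac{k^{|A|}}{(|S|)_{|A|}}\prod_{i\in A}\lambda_i . \tag{3}
$$
When $|S|=k$, we have $\partial_i\Phi^S=\Phi^{S\setminus i}$. Formally, (3) is the Laplace transform of $k$ times a Dirichlet vector whose parameters all equal $-1$. We use the "posterior mean" of the weights under this signed prior, given the path. A genuine prior would add variance to the path, whereas this one subtracts the variance that the teachers contribute.

The difficulty is that a signed prior need not give a positive density. We therefore evolve only finitely many of its cumulants, and prove that (2) survives the truncation up to an exponentially small error.

## 4 Main results

### 4.1 A private sampler for arbitrary targets

Fix $\varepsilon,\alpha,\delta\in(0,1]$ and set
$$
\ell=\log\frac{eDKV}{\alpha\delta},\qquad p=\lceil C_1\ell\rceil,\qquad k=\lceil C_2p^{10}(\sqrt V+v)\rceil,
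$$
$$
L=16p^2,\qquad \eta=(120pL^2)^{-2},\qquad \Delta=4V/k^2 .
$$
Here $C_2$ and then $C_1$ are large universal constants. They ensure that
$$
2p+9\le k\le2^p,\qquad 15v/k\le\eta/8,\qquad p\Delta\le\eta/8. \tag{4}
$$

> **Algorithm 1 (reweighted ensemble).**
>
> 1. Choose a uniformly random set $S$ of $k$ teachers. Draw $Z_0$ and set $y(0)=0$. Let $\Psi$ be the Taylor polynomial of degree $p$ of $\log\Phi^S$ at zero.
> 2. For $j=0,\dots,K-1$:
>    - Let $F_j$ be the $D\times k$ matrix with columns $f^i_j/k$, $i\in S$. Let $X_j$ be $F_j$ with its mean column subtracted from each column. If $\sum_{l\le j}\|X_l\|^2>\eta$, return $\bot$.
>    - On $[j,j+1]$, with $F=F_j$ and $w=\nabla\Psi(0)$, solve
>    $$\mathrm dy=Fw\,\mathrm dt+\mathrm dB,\qquad \mathrm d\Psi=\langle F\nabla\Psi,\mathrm dy\rangle-\tfrac12|F\nabla\Psi|^2\mathrm dt, \tag{5}$$
>    discarding all terms of degree greater than $p$ in $\lambda$.
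>    - Return $\bot$ as soon as $|w_i-1|\ge1/4$ for some $i\in S$, or $\|\Psi_q\|\ge2L^q$ for some $2\le q\le p$.
> 3. Let $\Lambda=\sum_j\|X_j\|^2$. Return the path with probability
>    $$\psi(\Lambda)=\frac{\mathbf 1\{\Lambda\le\eta-\Delta\}}{1+e^{(\Lambda-\eta/2)/\Delta}},$$
>    and return $\bot$ otherwise.

**Theorem 1.** *Let Assumption 1 hold and*
$$
N\ge C\,\ell^{10}\,\frac{\sqrt V+v}{\varepsilon}.
$$
*Then Algorithm 1 is $(\varepsilon,\delta)$-private. If the teachers are i.i.d. and satisfy Assumption 2, the law $P^{\sf out}$ of its output satisfies*
$$
\mathsf d_{\sf TV}(P^{\sf out},P^{\bar f})\le\alpha+\alpha_0 .
$$

To state the consequence for DDPMs, let $Q$ be the law of $(\mathsf X_{T-t_j})_{j\le K}$. Let $\varepsilon_{\sf disc}^2$ be the Kullback–Leibler divergence of $Q$ from the law of the iterates (1) run with the exact score. Put
$$
\varepsilon_{\sf bias}^2=\sum_j2h_j\int\big|\mathbf E\,\widehat s(T-t_j,x)-s(T-t_j,x)\big|^2P^*_{T-t_j}(\mathrm dx).
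$$

**Corollary 1.** *In Example 1, suppose that the teachers are i.i.d., that Assumption 1 holds, and that $Q(\sum_jv_j>v)\le\alpha_0$. For $N$ as in Theorem 1, the last iterate produced by Algorithm 1 is $(\varepsilon,\delta)$-private and*
$$
\mathsf d_{\sf TV}\big(\operatorname{law}(Z_K),P^*_{T-t_K}\big)\le\alpha+\alpha_0+2\varepsilon_{\sf disc}+2\varepsilon_{\sf bias}.
$$

**Remark 1 (Conditions).** Neither the target nor the teachers need be smooth, and no log-concavity is required. With early stopping, polynomially many steps make $\varepsilon_{\sf disc}$ small for every target with a finite second moment [CLL23]. Refining the grid increases $N$ only polylogarithmically.

**Remark 2 (Several samples).** Concatenating $m$ runs multiplies $V$, $v$ and $\alpha_0$ by $m$. Hence $\widetilde O((\sqrt{mV}+mv)/\varepsilon)$ teachers give $m$ samples that are jointly private and jointly close to independent draws. For $V\asymp D$ and $v\asymp1$, the cost is $\widetilde O(\sqrt{mD}/\varepsilon)$ for all $m\le D$.

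**Remark 3 (Computation).** Algorithm 1 evaluates each selected teacher once per step. However, (5) is a continuous-time system with $k^{O(p)}$ coefficients, which is quasi-polynomial. Theorem 1 therefore concerns the amount of data, not the running time. Proposition 1 applies to the usual sampler, unchanged.

### 4.2 A lower bound

Let $\sigma\ge1$ and $P^*=\mathcal N(\theta,I_D)$ with $\theta\in[-\frac12,\frac12]^D$. Let $\widehat\theta\in\{-\sigma,\sigma\}^D$ have independent coordinates and mean $\theta$. The teacher $\widehat s(t,z)=-z+e^{-t}\widehat\theta$ is unbiased. With $s_0(t,z)=-z$, it satisfies Assumptions 1 and 2 on every grid, with $V=\sigma^2D$, $v=\sigma^2$ and $\alpha_0=0$.

**Theorem 2.** *Let $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt D$. Suppose that an $(\varepsilon,\delta)$-private algorithm receives $N$ such teachers and, for every $\theta$, returns a vector whose law is within a sufficiently small universal constant of $P^*$ in total variation. Then*
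$$
N\ge c\,\big(\sqrt V/\varepsilon+v\big).
$$

**Remark 4 (Optimality).** Theorem 1 is thus optimal up to logarithms whenever $v\lesssim\sqrt V$, and also whenever $\varepsilon$ is of constant order. In this example, the usual application of Fano's inequality shows that learning $P^*$ requires of order $V$ teachers, even without privacy.

### 4.3 Markov random fields

We now construct the teachers from observations. Fix $\kappa\ge2$. Suppose that $P^*$ has a positive density $\pi$ with
$$
\partial_a\log\pi(x)=-x_a+\langle\theta_a,\varphi_a(x)\rangle,\qquad a=1,\dots,D,
$$
where the feature maps $\varphi_a$ are known and the vectors $\theta_a$ are not. Assume the following.

- (a) Each $\varphi_a$ depends on at most $\kappa$ coordinates, and each coordinate enters at most $\kappa$ of these maps.
- (b) The norms of $\theta_a$, of $\varphi_a$, and of the first and second partial derivatives of $\varphi_a$ are at most $\kappa$.
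- (c) $\mathbf E_{P^*}[\varphi_a\varphi_a^\top]\succcurlyeq I/\kappa$ for every $a$.
- (d) $P^*$ satisfies the log-Sobolev inequality $\mathsf{KL}(P\|P^*)\le\frac\kappa2\mathbf E_P|\nabla\log(\mathrm dP/\mathrm dP^*)|^2$.

These distributions need not be log-concave.

**Theorem 3.** *Under (a)–(d), there is an $(\varepsilon,\delta)$-private algorithm that uses*
$$
n\le\Big(\kappa\log\frac{eD}{\alpha\delta}\Big)^C\frac{\sqrt D}{\varepsilon}
$$
*independent observations from $P^*$ and returns a vector whose law is within $\alpha$ of $P^*$ in total variation. Conversely, if $\kappa$ is a large enough constant, $\alpha$ is a small enough constant and $\delta\le\varepsilon/\sqrt D$, then $n\ge c\sqrt D/\varepsilon$ is necessary for this class.*

## 5 Relation to prior work: extended discussion

The first related line of work concerns **sampling with noisy scores**. The Wasserstein bounds of [AVD25], and their extension to deterministic samplers in [VD26], use noise that is centered given the past, together with a bound on the conditional covariance of the target. The high-accuracy samplers of [CCDR26] also draw fresh noise for each query, and their complexity contains a term of the order of the squared norm of that noise. We count independent estimators instead of queries, and each estimator is reused along the whole path.

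The second line concerns **private diffusion models**. The paper [GHWY26] obtains minimax rates for private distribution estimation through private score estimation, so it solves the learning problem. The papers [CKP26] and [DA26] study the privacy cost of using or releasing an empirical denoiser. Private generation of several samples from discrete and Gaussian laws is studied in [CN25]. Training on disjoint subsets and aggregating privately goes back to [NRS07, PAEGT17]. The idea that a sampler's own Gaussian noise provides privacy appears in [WFS15].

The third line supplies our **tools**. Proposition 1 and Lemma 4 use the principle that privacy, or low information, limits the bias of adaptive queries [DFHPRR15, RZ16]. The polynomial (3) is a U-statistic estimator of an exponential. Reading it as a signed mixture is in the spirit of the signed de Finetti theorem [KS06]. Equation (5) is the logarithmic form of the Zakai equation [Z69], whose cumulant equations also underlie stochastic localization [E13]. The final test follows propose-test-release [DL09], and the lower bounds use the fingerprinting method [BUV14, KMS22]. What we believe to be new is the use of this signed filter as a sampler, and the leave-one-out identity for its truncation (Lemma 3), which gives privacy and accuracy together.

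## 6 Conclusion

The fluctuations of a trained score need not be small for the generated sample to have the right law. When the errors are spread over many directions, about $\sqrt V$ teachers suffice for private generation, while learning can require $V$ of them.

Three questions remain open. The first is whether Theorem 1 can be achieved in polynomial time. The second is whether its term $v/\varepsilon$ can be reduced to $v$. The third is whether the construction extends from averages of teachers to estimators that are nonlinear in the data. That would be needed for a square-root law in densely parametrized models.

# Appendix

## A Proofs of the main results

### A.1 The leave-one-out identity

Let $\mathbb W=P^0$ be the law of the path with zero drift, and let $(\mathcal F_t)$ be the filtration of the path. We also run Algorithm 1 on sets $S$ of size $k-1$, with the same parameters and with zero columns for the missing teacher.

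For either size, let $\tau^S_{\rm sp}$ be the first integer $j$ with $\sum_{l\le j}\|X^S_l\|^2>\eta$. Let $\tau^S_{\rm ex}$ be the first time at which a weight or a tensor reaches its bound. These times are infinite if the event does not occur. Up to $K\wedge\tau_{\rm sp}^S$, we have $\int\|X^S\|^2\mathrm dt\le\eta$.

The second equation in (5) has polynomial coefficients. Under $\mathbb W$, it therefore defines $\Psi^S$ up to $K\wedge\tau^S_{\rm sp}\wedge\tau^S_{\rm ex}$. Its constant term is the Girsanov exponent of the bounded drift $Fw$. Hence $\rho^S_t=\exp\Psi^S(0)$, evaluated at time $t$, is the density of the run with respect to $\mathbb W$. For a stopping time $\tau\le K\wedge\tau^S_{\rm sp}$, put
$$
m^S_\tau=\rho^S_\tau\,\mathbf 1\{\tau^S_{\rm ex}>\tau\}.
$$

We record two elementary facts. First, comparing coefficients in (3) gives $\sum_i\partial_i\Phi^S=k\Phi^S$ up to degree $|S|-1$. So initially
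$$
\textstyle\sum_i\partial_i\Psi^S=k. \tag{6}
$$
When (6) holds, $\nabla\Psi^S$ is invariant under translations of $\lambda$ along $(1,\dots,1)$. The same is then true of every homogeneous part of the right-hand side of (5), so (6) holds at all times. In particular, the weights sum to $k$, and $F\nabla\Psi_q=X\nabla\Psi_q$ for $q\ge2$.

Second, let $|S|=k$. Adding teacher $i$ to $S\setminus i$ increases $X_jX_j^\top$ by a positive semidefinite matrix of norm at most $4r_j^2/k^2$. Therefore, along every path and for every $j$,
$$
0\le\sum_{l\le j}\|X_l^S\|^2-\sum_{l\le j}\|X_l^{S\setminus i}\|^2\le\Delta. \tag{7}
$$

Put $\nu=k2^{-p}$. The next three lemmas hold for arbitrary fixed teachers satisfying Assumption 1.

**Lemma 1.** *At time zero, $\|\Psi^S_q\|\le L^q$ for $2\le q\le p$, and $|w_i-1|\le1/8$ for $i\in S$.*

**Lemma 2.** *For the run on $S$, the probability that $\tau^S_{\rm ex}\le K\wedge\tau^S_{\rm sp}$ is at most $\nu$.*

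**Lemma 3.** *Let $|S|=k$, $i\in S$, and let $\tau\le K\wedge\tau^S_{\rm sp}$ be a stopping time. Then*
$$
\mathbf E_{\mathbb W}\big|w^S_i(\tau)\,m^S_\tau-m^{S\setminus i}_\tau\big|\le C\nu .
$$

The last lemma controls the spread of the teachers at a point that depends on them.

**Lemma 4.** *Let $Y$ be the output of a $(2,\delta_0)$-private algorithm applied to i.i.d. inputs $f^1,\dots,f^k$. Let $\zeta(f,Y)\in\mathbb R^D$ have norm at most one, and let $u(Y)=\|\mathbf E_f[\zeta\zeta^\top]\|$ for an independent input $f$. Put $\zeta_i=\zeta(f^i,Y)$. For $x>0$,*
$$
\mathbf P\Big(\big\|\textstyle\sum_i\zeta_i\zeta_i^\top\big\|>15k\,u(Y)+x\Big)\le De^{-x}+2k\delta_0 .
$$

We also use the innovation form of Girsanov's theorem [LS01, Chapter 7]. Suppose that $\mathrm dy=u_t\,\mathrm dt+\mathrm dB$, where $u$ is bounded and adapted to the filtration enlarged by the teachers. Then the law $P$ of the path, averaged over the teachers, satisfies
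$$
\mathsf{KL}(P\|P^{\bar f})=\frac12\,\mathbf E\int_0^K\big|\mathbf E[u_t-\bar f(t)\mid\mathcal F_t]\big|^2\mathrm dt. \tag{8}
$$
The same formula holds for paths stopped at an $(\mathcal F_t)$-stopping time.

### A.2 Proof of Theorem 1: privacy

Consider first the algorithm on exactly $k$ teachers. Let $S$ and $S'$ differ in teacher $i$. Let $\tau$ be the first integer $j<K$ with $\sum_{l\le j}\|X_l^{S\setminus i}\|^2>\eta-\Delta$, or $K$ if there is none. By (7), $\tau\le\tau_{\rm sp}^S\wedge\tau_{\rm sp}^{S'}$, and both runs return $\bot$ when $\tau<K$.

Fix an output event $O$. Define
$$
g^S=\psi(\Lambda^S)\,\mathbf 1\{\text{path}\in O\}+(1-\psi(\Lambda^S))\,\mathbf 1\{\bot\in O\}.
$$
This is $\mathcal F_\tau$-measurable, since $\psi(\Lambda^S)=0$ when $\tau<K$. If $|x-x'|\le\Delta$, the definition of $\psi$ and the bound $\eta\ge8p\Delta$ give
$$
\psi(x)\le e\,\psi(x')+e^{2-4p},\qquad 1-\psi(x)\le e\,(1-\psi(x')).
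$$
By (7), $g^S\le e\,g^{S'}+\nu$. Apply Lemma 2, then Lemma 3 to both $S$ and $S'$, using that the weights lie in $[3/4,5/4]$. We obtain
$$
\mathbf P_S(O)\le\mathbf E_{\mathbb W}[m^S_\tau g^S]+\nu\le\tfrac53\,\mathbf E_{\mathbb W}[m^{S'}_\tau g^S]+C\nu\le\tfrac{5e}3\,\mathbf P_{S'}(O)+C\nu .
$$
The algorithm on $k$ teachers is therefore $(2,C\nu)$-private, and $C\nu\le\delta$ when $C_1$ is large.

Running an $(\varepsilon_0,\delta_0)$-private algorithm on a uniformly random subset of $k$ out of $N$ inputs is $(\log(1+\frac kN(e^{\varepsilon_0}-1)),\frac kN\delta_0)$-private [BBG18]. Since $N\ge7k/\varepsilon$, the claim follows. ∎

### A.3 Proof of Theorem 1: accuracy

The selected teachers are i.i.d., and we label them $1,\dots,k$. Let $\tau_{\rm var}$ be the first integer $j<K$ with $\sum_{l\le j}v_l>v$, or $K$ if there is none. This time depends on the path alone. Put $\zeta_i=f^i-\bar f$ and $\nu'=K(D+k)\nu$.

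*The tests are passed.* Fix $j<K$. By A.2, the algorithm stopped after $j$ steps and followed by its final test is $(2,C\nu)$-private. Apply Lemma 4 to its output, with $x=p$ and $\zeta=(f_j-\bar f_j)/(2r_j)$, setting $\zeta=0$ on $\bot$.

The final test accepts with probability at least $1/2$ when $\sum_{l<j}\|X_l\|^2\le\eta/4$. Moreover, $k^2X_jX_j^\top\preccurlyeq\sum_i\zeta_i(j)\zeta_i(j)^\top$. Hence the probability that the run reaches time $j$ with $\sum_{l<j}\|X_l\|^2\le\eta/4$ and
$$
\|X_j\|^2>15v_j/k+4pr_j^2/k^2
$$
is at most $C(D+k)\nu$. By (4), these thresholds sum to at most $\eta/4$ over $j<\tau_{\rm var}$. Induction on $j$, a union bound and Lemma 2 now give
$$
\mathbf P\Big(\text{the run reaches }\tau_{\rm var}\text{ and }\sum_{j<\tau_{\rm var}}\|X_j\|^2\le\eta/4\Big)\ge1-C\nu'. \tag{9}
$$

*The averaged drift is correct.* Modify the run so that it continues with drift $\bar f$ after $\tau_{\rm sp}^S\wedge\tau_{\rm ex}^S\wedge\tau_{\rm var}$, and omit the final test. Let $\widetilde P$ be the law of the modified path, and let $b_t$ be the conditional expectation appearing in (8). The weights are positive and sum to $k$, so $|b_t|\le2r_{\lfloor t\rfloor}$. By symmetry between the teachers,
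$$
\mathbf E|b_t|=\mathbf E_{\mathbb W}\Big[\mathbf 1\{t<\tau_{\rm var}\}\,\Big|\mathbf E_S\big[\mathbf 1\{t<\tau^S_{\rm sp}\}\,m_t^S\,w^S_1(t)\,\zeta_1(t)\big]\Big|\Big],
$$
where $\mathbf E_S$ averages over the teachers with the path held fixed.

Apply Lemma 3 at $\tau=t\wedge\tau_{\rm sp}^S\wedge\tau_{\rm var}$. It lets us replace $m_t^Sw_1^S(t)$ by $m_t^{S\setminus1}$, at a cost of at most $Cr_{\lfloor t\rfloor}\nu$.

Next replace $\tau^S_{\rm sp}$ in the indicator by the later time $\tau_{\rm sp}^{S\setminus1}$. Let $G=\{\tau_{\rm sp}^S\le t,\ \tau_{\rm sp}^S<\tau_{\rm var}\}$. By optional stopping, Lemma 3 and (9), this costs at most
$$
2r_{\lfloor t\rfloor}\,\mathbf E_S\mathbf E_{\mathbb W}[m_\tau^{S\setminus1}\mathbf 1_G]\le2r_{\lfloor t\rfloor}\Big(\tfrac54\mathbf E_S\mathbf E_{\mathbb W}[m_\tau^S\mathbf 1_G]+C\nu\Big)\le Cr_{\lfloor t\rfloor}\nu'.
$$

After these two replacements, $\zeta_1(t)$ is the only factor that depends on teacher 1, and it is centered. The expression therefore vanishes, and $\mathbf E|b_t|\le Cr_{\lfloor t\rfloor}\nu'$. By (8), $\mathsf{KL}(\widetilde P\|P^{\bar f})\le CV\nu'$.

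*Conclusion.* The actual output equals the modified path unless $\tau_{\rm var}<K$, the event in (9) fails, or the final test rejects. When $\Lambda\le\eta/4$, rejection has probability at most $e^{-2p}$. Assumption 2 and Pinsker's inequality give
$$
\mathsf d_{\sf TV}(P^{\sf out},P^{\bar f})\le\alpha_0+C\nu'+C\sqrt{V\nu'}\le\alpha_0+\alpha
$$
when $C_1$ is large. ∎

### A.4 Proofs of Proposition 1 and Corollary 1

*Proposition 1.* Replacing one teacher changes the drift by a process whose integrated squared norm is at most $\mu^2$. By Girsanov's theorem, the Rényi divergence of order $q$ between the two path laws is at most $q\mu^2/2$. This gives the privacy claim [BS16, Proposition 1.3]. It also bounds their $\chi^2$-divergence by $e^{\mu^2}-1\le2\mu^2$.

Let $\chi_t$ be the $\chi^2$-divergence of the conditional law of $f^1$ given $\mathcal F_t$ from its unconditional law. By convexity, $(\chi_t)$ is a submartingale. By Bayes' formula and joint convexity,
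$$
\mathbf E\chi_K=\mathbf E\,\chi^2\big(\operatorname{law}(\text{path}\mid f^1)\,\|\,\operatorname{law}(\text{path})\big)\le2\mu^2 .
$$
The Cauchy–Schwarz inequality, applied in each direction, gives $|\mathbf E[\zeta_1(t)\mid\mathcal F_t]|^2\le v_{\lfloor t\rfloor}\chi_t$. By symmetry and (8), the divergence between the laws stopped at $\tau_{\rm var}$ is at most
$$
\tfrac12\,\mathbf E\int_0^{\tau_{\rm var}}v_{\lfloor t\rfloor}\,\chi_K\,\mathrm dt\le v\mu^2 .
$$
Pinsker's inequality and $P^{\bar f}(\tau_{\rm var}<K)\le\alpha_0$ finish the proof. ∎

*Corollary 1.* Let $f^*$ be the predictor given by the exact score. Let $d_j$ be the conditional mean of $y(j+1)-y(j)-f^*_j$ under $Q$, given the past. The divergence of any law from a Gaussian with identity covariance is at least half the squared distance between their means. Hence $\frac12\sum_j\mathbf E_Q|d_j|^2\le\varepsilon_{\sf disc}^2$. Writing $\bar P$ for the law of the iterates under $P^{\bar f}$,
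$$
\mathsf{KL}(Q\|\bar P)=\varepsilon_{\sf disc}^2+\sum_j\mathbf E_Q\Big[\langle d_j,f_j^*-\bar f_j\rangle+\tfrac12|f_j^*-\bar f_j|^2\Big]\le2\varepsilon_{\sf disc}^2+\varepsilon_{\sf bias}^2 .
$$
So $\mathsf d_{\sf TV}(Q,\bar P)\le\varepsilon_{\sf disc}+\varepsilon_{\sf bias}$. Use this once to verify Assumption 2, and once more in the triangle inequality after Theorem 1. ∎

### A.5 Proof of the lower bounds in Theorems 2 and 3

For Theorem 3, take the product densities proportional to $\prod_a\exp(-x_a^2/2+\theta_a\sin x_a)$ with $\theta\in[-\frac12,\frac12]^D$, and put $\sigma=1$ and $N=n$. They satisfy (a)–(d) with $\varphi_a(x)=\cos x_a$ and a universal $\kappa$. Condition (d) follows from bounded perturbation and tensorization.

In both theorems, let $g_i$ be the gradient in $\theta$ of the log-likelihood of input $i$. Its coordinates are independent, centered and bounded by $2/\sigma$. Under the target, the mean of $\sin x_a$ is $m(\theta_a)$, where $m'\ge c_0$ for a universal $c_0>0$.

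Let $Z$ be the output, $A=(\sin Z_a)_{a\le D}$ and $M(\theta)=\mathbf E_\theta A$. Accuracy $\alpha$ gives $|M_a(\theta)-m(\theta_a)|\le2\alpha$. Draw the $\theta_a$ independently with density $2\cos^2(\pi\theta_a)$. This density vanishes at the endpoints, and its derivative has $\mathbb L_1$-norm 4. For $\alpha\le c_0/16$, integration by parts gives
$$
\sum_{i=1}^N\mathbf E\langle A,g_i\rangle=\mathbf E\sum_a\partial_aM_a(\theta)\ge(c_0-8\alpha)D\ge c_0D/2. \tag{10}
$$
By Cauchy–Schwarz, the left-hand side is at most $2D\sqrt N/\sigma$. Hence $N\ge c\sigma^2$.

Now fix $\theta$ and $i$. Let $W=\langle A,g_i\rangle$ and $W'=\langle A',g_i\rangle$, where $A'$ is computed after resampling input $i$. Both are bounded by $2D/\sigma$. By independence, $\mathbf EW'=0$ and $\mathbf E|W'|\le2\sqrt D/\sigma$. Applying privacy to the positive and negative parts gives
$$
\mathbf EW\le\sinh(\varepsilon)\,\mathbf E|W'|+4\delta D/\sigma\le7\varepsilon\sqrt D/\sigma .
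$$
With (10), this yields $N\ge c\sigma\sqrt D/\varepsilon$. ∎

### A.6 Proof of the upper bound in Theorem 3

Let $b=C\log(\kappa D/\alpha)$, $R=\kappa^2+\sqrt{2b}$ and $M=\lceil\kappa^3b\rceil$. Integration by parts gives the score matching identity [H05]
$$
\mathbf E_{P^*}[\varphi_a\varphi_a^\top]\,\theta_a=\mathbf E_{P^*}[x_a\varphi_a-\partial_a\varphi_a].
$$
Each teacher receives $M$ observations and starts from $\widehat\theta_a=0$. For each observation $x$ in turn, it performs
$$
\widehat\theta_a\leftarrow\big(I-\kappa^{-2}\varphi_a(x)\varphi_a(x)^\top\big)\widehat\theta_a+\kappa^{-2}\big([x_a]_R\,\varphi_a(x)-\partial_a\varphi_a(x)\big),
$$
where $[\cdot]_R$ is the projection onto $[-R,R]$. It returns $\widehat g(z)=(\langle\widehat\theta_a,\varphi_a(z)\rangle)_{a\le D}$.

*Size.* The matrix in the update has norm at most one. So $|\widehat\theta_a|\le M(R+1)$ and $|\widehat g|\le(\kappa b)^C\sqrt D$, for all inputs.

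*Bias.* Given the other coordinates, $x_a$ lies between $\mathcal N(-\kappa^2,1)$ and $\mathcal N(\kappa^2,1)$ in the likelihood ratio order. Hence $\mathbf E(|x_a|-R)_+\le e^{-b}$. Each observation is independent of the current iterate, so taking expectations in the update and using (c) gives
$$
|\mathbf E\widehat\theta_a-\theta_a|\le\kappa(1-\kappa^{-3})^M+Me^{-b}\le(\kappa+M)e^{-b}.
$$

*Covariance.* By induction on the updates, $\widehat\theta_a$ is a $(\kappa b)^C$-Lipschitz function of the data. It uses only coordinate $a$ and the coordinates entering $\varphi_a$. By (a), the map from the data to $\widehat g(z)$ is therefore $(\kappa b)^C$-Lipschitz for every $z$. Condition (d) implies a Poincaré inequality with constant $\kappa$ for $(P^*)^{\otimes M}$. So $\|\operatorname{Cov}\widehat g(z)\|\le(\kappa b)^C$.

*Sampling.* Use Example 2 with $Z_0\sim\gamma^D$. The score of $P^*$ is Lipschitz with constant $L_0=1+\kappa^3$, and (d) gives $\mathsf{KL}(\gamma^D\|P^*)\le\kappa^5D$. For the exact score and $h\le1/(4\kappa L_0^2)$, [VW19, Theorem 1] states that
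$$
\mathsf{KL}(\operatorname{law}(Z_K)\|P^*)\le e^{-Kh/\kappa}\,\mathsf{KL}(\gamma^D\|P^*)+8\kappa hDL_0^2 .
$$
Choose $h=c\alpha^2/(\kappa DL_0^2)$ and $K=\lceil\kappa b/h\rceil$. The total variation error is then at most $\alpha/3$. By the chain rule for the divergence and the bias bound, using the mean teacher in place of the exact score adds at most $\alpha/3$.

Assumptions 1 and 2 hold with $V=(\kappa b)^CD$, $v=(\kappa b)^C$ and $\alpha_0=0$. Apply Theorem 1 with accuracy $\alpha/3$, returning $0$ in place of $\bot$. The number of observations is $n=MN$, as claimed. ∎

## B Proofs of the lemmas

### B.1 Two tensor inequalities

Let $P$ and $Q$ be homogeneous polynomials of degrees $a\ge1$ and $b\ge2$. Then
$$
|\langle X\nabla P,X\nabla Q\rangle|_F\le ab\,\|X\|^2\,|P|_F\,\|Q\|, \tag{11}
$$
$$
\|\langle X\nabla P,X\nabla Q\rangle\|\le ab\,\|X\|^2\,\|P\|\,\|Q\|\qquad\text{if }a\ge2. \tag{12}
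$$
Indeed, the tensor on the left is $ab$ times the symmetrization of the contraction of $P$ and $Q$ along one index through $X^\top X$. Symmetrization increases neither norm. Flattening $Q$ along the contracted index gives (11).

For (12), split the free indices into nonempty sets of rows and columns. After exchanging $P$ and $Q$ if necessary, $P$ has a row index and $Q$ has a column index. Treat the contracted index as a column of $P$ and a row of $Q$. The flattening is then a product of a flattening of $P$, the matrix $X^\top X$ and a flattening of $Q$, each tensored with an identity. This proves (12).

We also use $|PQ|_F\le|P|_F|Q|_F$ and $\|Q\|\le|Q|_F\le\sqrt k\,\|Q\|$.

### B.2 Proof of Lemma 1: the initial cumulants

Let $n=|S|$. The initial weights equal $k/n$, which proves the second claim.

Let $\Gamma$ have the Gamma distribution with shape $n+1$, and put $U=k/\Gamma$. For $j\le n$ we have $\mathbf EU^j=k^j/(n)_j$, so $\Phi^S=\mathbf E\prod_{i\in S}(1+U\lambda_i)$. Let $\pi_a=\sum_{i\in S}\lambda_i^a$. The product equals $\exp\sum_a(-1)^{a-1}U^a\pi_a/a$. In terms of joint cumulants, for $q\le p$,
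$$
\Psi^S_q=\sum_{b=1}^q\frac{(-1)^{q-b}}{b!}\sum_{a_1+\dots+a_b=q}\frac{\operatorname{cum}(U^{a_1},\dots,U^{a_b})}{a_1\cdots a_b}\,\pi_{a_1}\cdots\pi_{a_b}, \tag{13}
$$
where all $a_l\ge1$. We have $\|\pi_q\|=1$. For $b\ge2$, the Frobenius bound gives $\|\pi_{a_1}\cdots\pi_{a_b}\|\le n^{b/2}\le n^{b-1}$.

To bound the cumulants, put $g_j(z)=\prod_{l=0}^{j-1}(1-lz)^{-1}$ and $a(B)=\sum_{l\in B}a_l$. The cumulant in (13) equals $(k/n)^q\,\mathsf c(1/n)$, where
$$
\mathsf c(z)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}g_{a(B)}(z)
$$
and $\mathcal P$ runs over the partitions of $\{1,\dots,b\}$. On the disc $|z|\le1/(2q)$, this function is analytic and bounded by $2^qb^b$.

It also vanishes to order at least $b-1$ at zero. To see this, note that the coefficient of $z^m$ in $\log g_j(z)$ is a polynomial in $j$ of degree $m+1$ without constant term. Expanding it at $j=a(B)$ gives
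$$
\log g_{a(B)}(z)=\sum_{\emptyset\ne H\subseteq B}d_H(z),\qquad d_H(z)=O(z^{|H|-1}).
$$
Now expand $g_{a(B)}=\prod_H(1+(e^{d_H}-1))$. By the moment–cumulant relation, $\mathsf c$ is the sum of $\prod_{H\in\mathcal H}(e^{d_H}-1)$ over the connected hypergraphs $\mathcal H$ on $\{1,\dots,b\}$. Each of these satisfies $\sum_{H\in\mathcal H}(|H|-1)\ge b-1$.

Since $n\ge2q$, the Schwarz lemma gives $|\mathsf c(1/n)|\le(2q)^q(2q/n)^{b-1}$. There are $2^{q-1}$ terms in (13), and $k/n\le2$. Therefore $\|\Psi^S_q\|\le(16q^2)^q\le L^q$. ∎

### B.3 Proof of Lemma 2: the cumulants stay bounded

Work under the law of the run, stopped at $K\wedge\tau^S_{\rm sp}\wedge\tau_{\rm ex}^S$. Substitute $\mathrm dy=Fw\,\mathrm dt+\mathrm dB$ in (5) and use (6). For $1\le q\le p$, with $\Psi_{p+1}=0$,
$$
\mathrm d\Psi_q=\langle X\nabla\Psi_{q+1},\mathrm dB\rangle-\frac12\sum_{\substack{a+b=q+2\\a,b\ge2}}\langle X\nabla\Psi_a,X\nabla\Psi_b\rangle\,\mathrm dt .
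$$
For $q\ge2$, (12) bounds the norm of the integrated drift by $2p^3L^{q+2}\eta\le L^q/4$.

For the martingale part we use the standard matrix exponential bound. Let $M=\int\sum_eH_e\,\mathrm dB_e$ be a symmetric $d\times d$ martingale with $\int\|\sum_eH_e^2\|\,\mathrm dt\le s$. Then
$$
\mathbf P\big(\textstyle\sup_t\lambda_{\max}(M_t)\ge x\big)\le d\,e^{-x^2/(2s)}.
$$
Indeed, the second derivative of $\operatorname{tr}\exp$ at $M$ in direction $H$ is at most $\operatorname{tr}(e^MH^2)$. Itô's formula then shows that $\operatorname{tr}(e^{\vartheta M_t})\exp(-\frac{\vartheta^2}2\int_0^t\|\sum_eH_e^2\|)$ is a supermartingale for every $\vartheta>0$.

Apply this to the symmetric dilation of a flattening of the martingale part of $\Psi_q$. Its dimension is at most $2k^p$. Its two variance matrices are obtained by attaching the Brownian index to the rows or to the columns, which gives flattenings of $\Psi_{q+1}$ composed with $X$. We can therefore take $s=4p^2L^{2q+2}\eta$. With $x=L^q/2$, a union bound over $q$ and the flattenings gives failure probability at most $p\,2^{p+1}k^pe^{-450L^2}$. Outside this event, Lemma 1 gives $\|\Psi_q\|<2L^q$ throughout.

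Finally, $\mathrm dw=2\Psi_2X^\top\mathrm dB$. Each $w_i$ has quadratic variation at most $16L^4\eta=1/(900p^2)$. The probability that some weight moves by $1/8$ is at most $2ke^{-7p^2}$. Since $k\le2^p$, the two failure probabilities sum to at most $\nu$. ∎

### B.4 Proof of Lemma 3: removing one teacher

Write $\Psi=\Psi^S$, $\Psi^\circ=\Psi^{S\setminus i}$, $F=F^S$, $X=X^S$ and $w=w^S$. Stop all processes at $\tau'=\tau\wedge\tau_{\rm ex}^S\wedge\tau_{\rm ex}^{S\setminus i}$. By (7), both runs are defined up to this time.

*Two solutions of the same equations.* By Itô's formula, the formal series $e^\Psi$ satisfies the linear equation
$$
\mathrm de^\Psi=\langle F\nabla e^\Psi,\mathrm dy\rangle
$$
in all degrees up to $p$. Hence $\partial_ie^\Psi$ satisfies it in all degrees up to $p-1$. Since $\partial_i\Psi(0)=w_i\ge3/4$, we can define
$$
A=\log\partial_ie^\Psi=\Psi+\log\partial_i\Psi .
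$$
This series satisfies the second equation of (5) up to degree $p-1$. So does $\Psi^\circ$, with the same matrix $F$, because it does not depend on $\lambda_i$.

Put $E=A-\Psi^\circ$. Since $\partial_i\Phi^S=\Phi^{S\setminus i}$, the parts $E_0,\dots,E_{p-1}$ vanish at time zero. Both $A$ and $\Psi^\circ$ satisfy (6), so $F\nabla E=X\nabla E$. The quantity to be controlled is
$$
e^{E_0}=w_i\,\rho^S/\rho^{S\setminus i}.
$$

*A crude bound.* A slice of a tensor is a row of one of its flattenings. For $q\ge1$, this gives
$$
|\partial_i\Psi_{q+1}|_F/w_i\le\tfrac83(q+1)L^{q+1}\le(6L^2)^q .
$$
Expanding the logarithm, the part of degree $q$ of $\log\partial_i\Psi$ has Frobenius norm at most $2^{q-1}(6L^2)^q$. With $L_1=12L^2$, we obtain
$$
\|A_q\|\vee\|\Psi_q^\circ\|\le L_1^q\quad(2\le q\le p),\qquad |E_p|_F\le2\sqrt k\,L_1^p. \tag{14}
$$
The vector $E_1$ is bounded as well.

*The error decays from high to low degrees.* Work under the law of the run on $S\setminus i$, with weights $w^\circ$ and Brownian motion $B$. Subtracting the two equations gives, up to degree $p-1$,
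$$
\mathrm dE=\langle X\nabla E,\mathrm dB\rangle-\langle X\nabla E,X(\nabla\Psi^\circ-w^\circ)\rangle\,\mathrm dt-\tfrac12|X\nabla E|^2\mathrm dt. \tag{15}
$$
For $1\le q\le p-1$, the part of degree $q$ is
$$
\mathrm dE_q=\langle X\nabla E_{q+1},\mathrm dB\rangle-\langle X\nabla E_1,X\nabla A_{q+1}\rangle\,\mathrm dt-\frac12\sum_{a=2}^q\big\langle X\nabla E_a,X\nabla(A+\Psi^\circ)_{q+2-a}\big\rangle\,\mathrm dt .
$$
Let $e_q=(\mathbf E\sup_{t\le\tau'}|E_q|_F^2)^{1/2}$, which is finite. Doob's inequality, the Itô isometry, (11) and (14) give
$$
e_q\le2p\sqrt\eta\,e_{q+1}+p^2\eta\sum_{a=1}^qL_1^{q+2-a}e_a .
$$
Let $e_*=\max_{1\le q\le p}e_q/(2L_1)^q$. Since $pL_1\sqrt\eta=1/10$, for $q<p$ we get
$$
e_q/(2L_1)^q\le\big(4pL_1\sqrt\eta+2p^2L_1^2\eta\big)e_*\le e_*/2 .
$$
The maximum is therefore attained at $q=p$. By (14), $e_*\le2\sqrt k\,2^{-p}$, and so $\sqrt\eta\,e_1\le\nu$.

By the constant term of (15), $e^{E_0}$ is the stochastic exponential of $\int\langle X\nabla E_1,\mathrm dB\rangle$. The integrand is bounded, so $e^{E_0}$ is a probability density, and $\mathbf E[-E_0]\le\eta e_1^2/2$. Pinsker's inequality gives
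$$
\mathbf E_{\mathbb W}\big|w_i(\tau')\rho^S_{\tau'}-\rho^{S\setminus i}_{\tau'}\big|\le\nu. \tag{16}
$$

*Removing the exit times.* Let $H=\{\tau_{\rm ex}^S=\tau'\}\cup\{\tau_{\rm ex}^{S\setminus i}=\tau'\}$, which belongs to $\mathcal F_{\tau'}$. Outside $H$, the integrand of the lemma equals that of (16).

By Lemma 2, the first event in $H$ has mass at most $\nu$ under $\rho^S_{\tau'}\mathbb W$, and the second has mass at most $\nu$ under $\rho_{\tau'}^{S\setminus i}\mathbb W$. By (16) and $w_i\in[3/4,5/4]$, the event $H$ has mass at most $C\nu$ under both measures. Optional stopping then gives $\mathbf E_{\mathbb W}[(m_\tau^S+m_\tau^{S\setminus i})\mathbf 1_H]\le C\nu$, which completes the proof. ∎

### B.5 Proof of Lemma 4: privacy preserves matrix concentration

Write $u=u(Y)$, $H_i=\sum_{l\le i}\zeta_l\zeta_l^\top$ and $U_i=e^{-15iu}\operatorname{tr}e^{H_i}$. Let $\iota$ be the first index with $U_\iota\ge e^x$. The Golden–Thompson inequality and $e^{\zeta\zeta^\top}\preccurlyeq I+2\zeta\zeta^\top$ give
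$$
U_i\le e^{-15u}U_{i-1}+G_i,\qquad G_i=2e^{-15iu}\,\zeta_i^\top e^{H_{i-1}}\zeta_i .
$$

The variable $G_i\mathbf 1\{\iota\ge i\}$ is a function of $(f^1,\dots,f^i,Y)$ with values in $[0,2e^x]$. Let $Y'$ be the output obtained after resampling input $i$. The tuple $(f^1,\dots,f^{i-1},Y')$ has the same law as $(f^1,\dots,f^{i-1},Y)$ and is independent of $f^i$. Privacy therefore gives
$$
\mathbf E[G_i\mathbf 1\{\iota\ge i\}]\le2e^2\,\mathbf E\big[u\,e^{-15u}U_{i-1}\mathbf 1\{\iota\ge i\}\big]+2e^x\delta_0 .
$$

Since $e^{-15u}(1+2e^2u)\le1$, summing over $i$ yields $\mathbf EU_{k\wedge\iota}\le D+2ke^x\delta_0$. By Markov's inequality, $\mathbf P(\iota\le k)\le De^{-x}+2k\delta_0$. On the complementary event, $U_k<e^x$, which implies $\|H_k\|\le15ku+x$. ∎
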